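# Stability without Regularization for the Estimation of Measurable Coefficients in Planar Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of $A$ and $c$ in $-\operatorname{div}(A\nabla u)+cu=h$ on a disc. The matrix $A$ is symmetric, uniformly elliptic and merely measurable, and $c\ge0$ is bounded in $L^2$. The data are $L^2$-observations of six states: five with fixed trigonometric boundary values and one with an arbitrary fixed nonzero source. We prove that the distance between two sets of data and the operator norm distance between the corresponding solution operators are bounded by powers of each other. Neither smoothness nor small contrast is assumed. Consequently the unregularized output least squares problem is Hölder stable in this metric at every attainable observation. For $c=0$, four of the boundary experiments determine $A$ up to a constant factor.

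## 1. Introduction

The aim of this paper is to find the topology in which the coefficients $q=(A,c)$ of

$$-\operatorname{div}(A\nabla u)+cu=h\ \text{ in } D,\qquad u=g\ \text{ on }\partial D \tag{1.1}$$

depend continuously on $L^2$-observations of the state when nothing is known about their smoothness. Here $D\subset\mathbf R^2$ is the unit disc; other domains are covered by Remark 4.4. Let $\mathcal M_K$ be the set of measurable symmetric matrix functions with $K^{-1}I\le A\le KI$. For arbitrary $K\ge1$ and $\gamma\ge0$ put

$$Q_{ad}=\{(A,c): A\in\mathcal M_K,\ c\ge0,\ \|c\|_{L^2}\le\gamma\}.$$

The solution of (1.1) is denoted by $u(q;h,g)$. With $\vartheta$ the polar angle, let

$$g_0=1,\quad g_1=\cos\vartheta,\quad g_2=\sin\vartheta,\quad g_3=\cos2\vartheta,\quad g_4=\sin2\vartheta,$$

and fix any $f\in L^2(D)$, $f\ne0$. We observe

$$U(q)=\big(u(q;0,g_0),\dots,u(q;0,g_4),\,u(q;f,0)\big)\in L^2(D)^6,$$

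and study the output least squares problem

$$(P)_z\qquad \text{minimize } \|U(q)-z\|_{L^2}^2\quad\text{over } q\in Q_{ad}.$$

Colonius and Kunisch [CK] asked whether unregularized problems of this kind are stable in some weaker topology adapted to the problem. They found such topologies for two point boundary value problems with one observation in $H^1$ or $H^2$, under a Sobolev norm bound on the diffusion coefficient. They could not treat observations in $L^2$, and in several dimensions they used regularization.

On $Q_{ad}$ no norm of the coefficients can serve, because convergence of the observations does not even imply convergence of $A$ in the sense of distributions (Remark 4.3). We use instead the solution operator $R(q)h=u(q;h,0)$ and the metric

$$d(q,\tilde q)=\|R(q)-R(\tilde q)\|_{L^2\to L^2}.$$

This is the largest error made when $\tilde q$ is used in place of $q$ to predict the response to a source of unit norm. For $c=0$ it metrizes the $G$-convergence of homogenization theory. Our main result is that there are $C,\theta>0$ such that, for all $q,\tilde q\in Q_{ad}$,

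$$d(q,\tilde q)\le C\|U(q)-U(\tilde q)\|_{L^2}^{\theta},\qquad \|U(q)-U(\tilde q)\|_{L^2}\le C\,d(q,\tilde q)^{\theta}. \tag{1.2}$$

Thus the six experiments identify every element of $Q_{ad}$, and $d$ induces the finest topology in which they do so stably. Any admissible model that fits them, however oscillatory it is, predicts the response to all $L^2$ sources and Lipschitz boundary values with a Hölder rate.

In section 2 we show that four solutions of $\operatorname{div}(A\nabla u)=0$ play the role of the harmonic polynomials of degrees one and two, at every point and on every scale. They approximate any other solution on the discs of a grid of width $r$ so well that the *sum* of the errors is $O(r^\delta)$. In section 3 this is used to transfer solutions from one equation to another, which gives stability for $A$ up to a constant factor. Section 4 contains the proof of (1.2), and section 5 treats least squares problems.

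For scalar coefficients, stability under a priori restrictions such as Sobolev bounds was studied in [A, ChK, BCDPW]. The closest result for matrices is due to Bal and Uhlmann [BU]. They reconstruct coefficients with $A$ and $\operatorname{div}A$ Hölder continuous, with errors in the data measured in $W^{2,\infty}$. They use harmonic polynomials of degree at most two as boundary values when the coefficients are close to those of the Laplacian. For a general smooth planar matrix they use five boundary values that depend on the matrix. Homogenization was brought into interior identification problems in [KL, DH], among others. Qualitative stability with respect to $G$-convergence is known for the full Dirichlet-to-Neumann map, in general up to a change of variables [AC, FKR]. In (1.2) there are finitely many experiments, they do not depend on the unknown, and a rate is obtained without any regularity.

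Our tools have several sources. The reduction to quasiregular mappings and the counting of critical points follow Alessandrini and Magnanini [AM]. The corresponding first order theory, for Jacobians and two-dimensional families of solutions, is in [AN1, AN2, BDIS]. Iterating an approximation obtained by compactness goes back to Avellaneda and Lin [AL], and approximation by special solutions is used in [BM, OZ]. Division by a positive solution is used as in [BU]. The new ingredients are the second order estimates in Theorems 2.3 and 2.6 and the transfer argument of section 3.

The method is two-dimensional, and the exponent $\theta$ is not explicit. For observations that are not attainable, we obtain stability only up to the modelling error.

**Notation:** $D(x,r)$ is the open disc with centre $x$ and radius $r$, and $D_r=D(0,r)$. For a disc $O$, $sO$ is the concentric disc with $s$ times the radius. We write $\|\cdot\|$ for the norm of $L^2(D)$ and for the operator norm on it, and $(\cdot,\cdot)$ for the inner product. The letter $C$ denotes generic constants. We put $R_A=R((A,0))$ and call weak solutions of $\operatorname{div}(A\nabla u)=0$ *$A$-harmonic*.

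The operator $R(q)$ determines the form $\mathcal E_q(\varphi,\psi)=\int (A\nabla\varphi\cdot\nabla\psi+c\varphi\psi)$ on $H^1_0$. For $l(x)=\xi\cdot x$ and $\varphi\in C_c^\infty(D)$,

$$\mathcal E_q(l\varphi,l\varphi)-\mathcal E_q(l^2\varphi,\varphi)=\int\varphi^2A\xi\cdot\xi. \tag{1.3}$$

Hence $R(q)$ determines $A$ and then $c$, so $d$ is indeed a metric.

We use the maximum principle, Caccioppoli's inequality, local boundedness of subsolutions and the weak Harnack inequality [GT, Chapter 8]. By Meyers' theorem [M] there is $\bar p=\bar p(K)\in(2,4]$ such that, with $\alpha=1-2/\bar p$, the solution of (1.1) satisfies

$$\|u\|_{W^{1,\bar p}}+\|u\|_{C^\alpha(\bar D)}\le C(\|h\|+\|g\|_{C^{0,1}}) \tag{1.4}$$

uniformly on $Q_{ad}$. Here $cu$ is treated as a source, using $|u|\le R_A|h|+\max|g|$.

## 2. Approximation in Linear Families of Quasiregular Mappings

A continuous mapping $F\in H^1_{loc}$ of a disc into $\mathbf C$ is *$K$-quasiregular* if $|DF|^2\le(K+K^{-1})\det DF$ almost everywhere, where $|DF|$ is the Frobenius norm. If $v$ is $A$-harmonic in a disc and $A\in\mathcal M_K$, its stream function $v^*$ is defined by $\nabla v^*=JA\nabla v$, with $J$ the rotation by $\pi/2$. Then $v+iv^*$ has Jacobian $A\nabla v\cdot\nabla v$ and is $K$-quasiregular. We put

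$$[F]_{x,r}=\sup_{D(x,r)}|F-F(x)|,\qquad [F]_r=[F]_{0,r}.$$

We need the following classical facts [Ah, AIM]. They are stated on $D$ and will be used on arbitrary discs.

**(Q1)** A nonconstant $K$-quasiregular $F$ factors as $\phi\circ\chi$. Here $\phi$ is holomorphic and $\chi$ is a $K$-quasiconformal homeomorphism of $\bar D$ with $\chi(0)=0$. Both $\chi$ and $\chi^{-1}$ are Hölder continuous with exponent $1/K$ and constant $16$.

Multiplicities are those of $\phi$, and $\operatorname{ord}_xF$ is the multiplicity of $x$ as a zero of $F-F(x)$. Constants have order $\infty$. Points of order at least two are *branch points*. We call $F$ *$n$-valent* if it takes each value at most $n$ times, counted with multiplicity. The maximum principle, the argument principle and Rouché's theorem hold. Since $\chi$ has bounded circular distortion, a nonconstant $F$ with $F(0)=0$ satisfies

$$[F]_r\le C_F\min_{|x|=r}|F(x)|\quad\text{for all small } r. \tag{2.1}$$

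**(Q2)** A locally bounded sequence of $K$-quasiregular mappings has a subsequence converging locally uniformly to a $K$-quasiregular mapping. If $F_k\to F$ and $F$ is not constant, the factors in (Q1) converge along a subsequence. Hurwitz's theorem then gives:

- If each $F_k$ has $n$ zeros which tend to $x$, then $\operatorname{ord}_xF\ge n$.
- If the $F_k$ are $n$-valent, so is $F$.
- Each branch point of $F$ is an accumulation point of branch points of the $F_k$.

**(Q3)** Every $K$-quasiregular $F$ on $D$ satisfies $[F]_{1/2}\le C(K)\sup_D|\operatorname{Re}F|$. If $F$ is 2-valent and $0<s<t<1$, then $[F]_t\le C(K,s,t)[F]_s$.

By (Q1), these two estimates reduce to the Borel–Carathéodory inequality and to Cartwright's theorem [H, Chapter 2]. The latter states that a 2-valent holomorphic $\phi$ with $\phi(0)=0$ satisfies $|\phi(\zeta)|\le C\max(|\phi'(0)|,|\phi''(0)|)(1-|\zeta|)^{-4}$.

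The homeomorphism $\chi$ is different for different solutions of the same equation. It is therefore not obvious that a solution of higher order decays faster.

**Lemma 2.1** *Suppose that all real linear combinations of $F$ and $G$ are $K$-quasiregular in a disc about $0$, that $F(0)=G(0)=0$, and that $\operatorname{ord}_0F>\operatorname{ord}_0G$. Then $[F]_r/[G]_r\to0$ as $r\to0$.*

*Proof:* We may assume $F\not\equiv0$. Suppose that $[G]_{r_k}/[F]_{r_k}$ is bounded for a sequence $r_k\to0$. For large $k$ the quotient $G/F$ has nonzero winding number on $|x|=r_k$. It therefore takes a real value $s_k$ at some point $x_k$ of this circle. By (2.1) the $s_k$ are bounded, and we may assume $s_k\to s$.

The mapping $H=G-sF$ satisfies $H(x_k)=(s_k-s)F(x_k)$. Applying (2.1) to $F$, and to $H$ unless it vanishes identically, we find

$$[H]_{r_k}=o\Big(\min_{|x|=r_k}|F(x)|\Big).$$

Fix $t\ne s$. By Rouché's theorem $G-tF=H+(s-t)F$ has exactly $\operatorname{ord}_0F$ zeros in $D_{r_k}$ for all large $k$. Thus $\operatorname{ord}_0(G-tF)=\operatorname{ord}_0F$. Letting $t\to0$ and using (Q2) gives $\operatorname{ord}_0G\ge\operatorname{ord}_0F$, a contradiction. $\square$

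We call $(P,G)$ an *admissible pair* if the following hold.

- $P$ is a four-dimensional real vector space of $K$-quasiregular mappings on $D$ which vanish at $0$, and all its nonzero elements are 2-valent.
- $G$ is bounded on $D_{1/2}$, $G(0)=0$, and $G+p$ is $K$-quasiregular on $D_{1/2}$ for every $p\in P$.

For $0<r\le1/2$ define

$$E(r)=\min_{p\in P}[G-p]_r,\qquad m(r)=\min_{0\ne p\in P}\frac{[p]_r}{[p]_{1/2}}>0.$$

**Lemma 2.2** *For every admissible pair, $E(r)/m(r)\to0$ as $r\to0$.*

*Proof:* Choose distinct nonzero points $x_k,y_k\to0$. By 2-valence the map $p\mapsto(p(x_k),p(y_k))$ from $P$ to $\mathbf C^2$ is injective, hence bijective. So some $p_k\in P$ agrees with $G$ at $0$, $x_k$ and $y_k$.

The sequence $p_k$ is bounded. Otherwise a subsequence of $(p_k-G)/[p_k]_{1/2}$ would converge to a nonzero element of $P$ of order at least three at $0$. Passing to a limit $p_\infty$, we obtain $H=G-p_\infty$ with $\operatorname{ord}_0H\ge3$.

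Suppose that $[H]_{r_k}/m(r_k)$ stays bounded away from zero for some $r_k\to0$. Choose $\hat p_k\in P$ with $[\hat p_k]_{1/2}=1$ and $[\hat p_k]_{r_k}=m(r_k)$. We may assume $\hat p_k\to\hat p\ne0$. By (2.1) there is $t>0$ such that $t|\hat p_k|<|H|$ on $|x|=r_k$ for large $k$. Hence $H-t\hat p_k$ has at least three zeros in $D_{r_k}$, and so $\operatorname{ord}_0(H-t\hat p)\ge3$.

Since $\operatorname{ord}_0\hat p\le2$, Lemma 2.1 gives

$$t[\hat p]_r\le[H]_r+[H-t\hat p]_r=o([\hat p]_r),$$

which is impossible. $\square$

**Theorem 2.3** *There are $C$ and $\delta\in(0,1]$, depending only on $K$, such that every admissible pair satisfies*

$$E(r)\le Cr^\delta\,m(r)\,[G]_{1/2}\qquad\text{for } 0<r\le1/2.$$

*Proof:* We first show that there is $r_0=r_0(K)\in(0,1/4)$ such that every admissible pair satisfies

$$E(r)\le\tfrac12m(r)E(1/2)\quad\text{for some } r\in[r_0,1/4]. \tag{2.2}$$

If not, there are pairs $(P_k,G_k)$ with $E_k(r)>\frac12m_k(r)E_k(1/2)$ for all $r\in[1/k,1/4]$. Subtracting an element of $P_k$ and normalizing, we may assume $[G_k]_{1/2}=E_k(1/2)=1$. Choose Auerbach bases $p_{k,j}$ of $P_k$, so that

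$$\max_j|t_j|\le\Big[\sum_jt_jp_{k,j}\Big]_{1/2}\le\sum_j|t_j|.$$

By (Q3) and (Q2), along a subsequence the $p_{k,j}$ converge locally uniformly in $D$, and the $G_k$ converge locally uniformly in $D_{1/2}$. The last inequalities persist in the limit, so the limit $(P,G)$ is admissible. For $r\le1/4$ we have $m_k(r)\to m(r)$ and $\limsup E_k(r)\le E(r)$. Thus $E(r)\ge m(r)/2$ for all $r\le1/4$, contrary to Lemma 2.2.

Now let $\rho\le1/2$ and apply (2.2) to the pair rescaled by $x\mapsto2\rho x$. We obtain $\rho'\in[2r_0\rho,\rho/2]$ with

$$E(\rho')\le\tfrac12m'E(\rho),\qquad m'=\min_{p\ne0}[p]_{\rho'}/[p]_\rho.$$

Moreover $m(\rho')\ge m'm(\rho)$, and $m'\ge1/C$ by (Q3). Starting from $\rho_0=1/2$ we thus find radii $\rho_j\downarrow0$ with

$$\rho_j\ge\tfrac12(2r_0)^j,\qquad E(\rho_j)\le2^{-j}m(\rho_j)[G]_{1/2},\qquad m(\rho_j)\le Cm(\rho_{j+1}).$$

Both $E$ and $m$ are nondecreasing. For $\rho_{j+1}\le r\le\rho_j$ it follows that $E(r)\le C2^{-j}m(r)[G]_{1/2}$. This is the assertion with $\delta=\log2/\log(1/(2r_0))$. $\square$

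The factor $m(r)$ can be much larger than $r^2$ at individual points. We shall show that it is at most of this size on average, by counting branch points.

**Lemma 2.4** *There is $\kappa=\kappa(K)>0$ with the following property. Let $F$ and $G$ be $K$-quasiregular on $D$, and let $F$ be 2-valent with a branch point at $0$. If $[F-G]_{1/2}\le\kappa[F]_{1/2}$, then $G$ has a branch point in $D_{1/2}$.*

*Proof:* Otherwise there are counterexamples with $F_k(0)=G_k(0)=0$, $[F_k]_{1/2}=1$ and $[F_k-G_k]_{1/2}\to0$. By (Q3) and (Q2) a subsequence of $F_k$ converges locally uniformly in $D$ to a nonconstant $F$ with a branch point at $0$. Then $G_k\to F$ on $D_{1/2}$, which contradicts the last statement of (Q2). $\square$

**Definition 2.5** Let $A\in\mathcal M_K$ and let $u=(u_1,\dots,u_4)$ have $A$-harmonic components in $D$. Put $F_j=u_j+iu_j^*$ and $t\cdot F=\sum t_jF_j$. We call $u$ an *$M$-frame* for $A$ if the following hold for all $t\in\mathbf R^4\setminus\{0\}$:

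(H1) $t\cdot F$ is 2-valent and has at most one branch point;

(H2) $t\cdot F$ is injective if $|(t_1,t_2)|\ge M|(t_3,t_4)|$;

(H3) $\|D(t\cdot F)\|\le M|t|$ and $[t\cdot F]_{1/2}\ge|t|/M$.

For a frame we put $\mu(x,r)=\min_{|t|=1}[t\cdot F]_{x,r}$.

**Theorem 2.6** *There are $N=N(K)>0$ and $C=C(K,M)$ such that every $M$-frame has the following properties.*

*(i) If $D(x,2r)\subset D$, then $\mu(x,r)\ge r^N/C$.*

*(ii) If the discs $D(x_i,2r)\subset D$ cover no point more than $n_0$ times, then $\sum_i\mu(x_i,r)\le Cn_0$.*

*Proof:* (i) Interpolate the centres and radii linearly between $D(x,2r)$ and $D$. The resulting discs lie in $D$, and the centre moves no faster than the radius grows. Let successive radii increase by a factor of at most $9/8$. This gives discs $O_j\subset D$ with

$$O_0=D(x,2r),\quad O_n=D,\quad \tfrac12O_{j+1}\subset\tfrac34O_j,\quad n\le C\log(1/r). \tag{2.3}$$

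By (Q3), the oscillation of $t\cdot F$ on $\frac12O_{j+1}$ is at most $C(K)$ times its oscillation on $\frac12O_j$. Now use (H3).

(ii) For $s\in\mathbf R^2$ put $L_s=s_1F_1+s_2F_2$ and $H_s=L_s+F_3$. If $y\ne x_i$, the linear map $s\mapsto L_s(y)-L_s(x_i)$ is bijective by (H2). Hence there is $s$ with $H_s(y)=H_s(x_i)$, and $|s|<M$ by (H2). Letting $y\to x_i$ we find $s^i$ such that $H_{s^i}$ has a branch point at $x_i$.

Put $\mu_i=\mu(x_i,r)$ and $e_i=\max_{|s|=1}[L_s]_{x_i,r}$, and consider the discs of parameters

$$S_i=\{s:|s-s^i|\le\kappa\mu_i/e_i\}.$$

For $s\in S_i$ we have $[H_s-H_{s^i}]_{x_i,r}\le\kappa\mu_i\le\kappa[H_{s^i}]_{x_i,r}$. By Lemma 2.4, $H_s$ has a branch point in $D(x_i,r)$. In particular $|s|<M$. Since $H_s$ has at most one branch point, $s$ belongs to at most $n_0$ of the $S_i$. Comparing areas gives

$$\sum_i\mu_i^2/e_i^2\le n_0M^2/\kappa^2.$$

By the maximum principle, $[L_s]_{x_i,r}\le\int_{\partial D(x_i,r')}|DL_s|$ for almost every $r'\in(r,2r)$. Averaging over $r'$ yields

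$$e_i^2\le C\int_{D(x_i,2r)}\big(|DF_1|^2+|DF_2|^2\big).$$

Therefore $\sum e_i^2\le Cn_0$, and the Cauchy–Schwarz inequality proves (ii). $\square$

It remains to produce frames. Let $u_j(A)$ be the $A$-harmonic function with boundary values $g_j$. The counting argument in the next proof is classical; compare [AM].

**Lemma 2.7** *There is $M=M(K)$ such that $u(A)=(u_1(A),\dots,u_4(A))$ is an $M$-frame for every $A\in\mathcal M_K$.*

*Proof:* Let $g=\sum t_jg_j\ne0$. Its angular derivative is a trigonometric polynomial of degree at most two, so it has at most four zeros, counted with multiplicity. If $|(t_1,t_2)|\ge M|(t_3,t_4)|$ and $M$ is large, it has just two. For (H1) and (H2) it therefore suffices to prove the following: if $g'$ has at most $2n$ zeros, then $t\cdot F$ is $n$-valent and has at most $n-1$ branch points.

Write $t\cdot F=\phi\circ\chi$. Then $\operatorname{Re}\phi$ is the Poisson integral of $g\circ\chi^{-1}$. Approximate $\chi^{-1}$ uniformly on $\partial D$ by real-analytic diffeomorphisms $\tau_k$. Let $\phi_k$ be holomorphic near $\bar D$, with $\operatorname{Re}\phi_k=g\circ\tau_k$ on $\partial D$ and $\operatorname{Im}\phi_k(0)=\operatorname{Im}\phi(0)$. Then $\phi_k\to\phi$ locally uniformly.

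The function $\partial_\vartheta\operatorname{Re}\phi_k=\operatorname{Re}(i\zeta\phi_k')$ has at most $2n$ zeros on $\partial D$, with multiplicity. The same then holds on all concentric circles sufficiently close to $\partial D$. On these circles $\operatorname{Re}\phi_k$ takes each value at most $2n$ times.

A closed curve that meets the vertical line through a point at most $2n$ times winds at most $n$ times around that point. Thus $\phi_k$ is $n$-valent, and $\zeta\phi_k'$ has at most $n$ zeros in $D$. Hence $\phi_k'$ has at most $n-1$ zeros. Hurwitz's theorem carries both conclusions over to $\phi$.

The first part of (H3) is the energy estimate. By (1.4), and since the oscillation of $g$ is at least $|t|/C$, there is $s=s(K)<1$ with $[t\cdot F]_s\ge|t|/C$. The second part of (H3) now follows from (Q3). $\square$

## 3. Stability for the Diffusion Matrix in a Natural Metric

In this section $c=0$. Boundary experiments cannot distinguish $A$ from its constant multiples. We show that this is the only ambiguity. The stream functions are not observed; they enter only through the results of section 2.

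**Theorem 3.1** *Let $A,\tilde A\in\mathcal M_K$. Let $u$ be an $M$-frame for $A$, and let $\tilde u\in L^2(D)^4$ have $\tilde A$-harmonic components. Then there is $\lambda\in[C^{-1},C]$ such that*

$$\|R_A-\lambda R_{\tilde A}\|\le C\|u-\tilde u\|^\theta.$$

*Here $\theta>0$ depends only on $K$, and $C$ only on $K$ and $M$.*

No boundary condition is imposed on $\tilde u$, so the result can be localized. For a disc $O\subset D$, let $R_A^O$ be the solution operator of the homogeneous Dirichlet problem on $O$.

**Corollary 3.2** *Let $O\subset D$ be a disc, possibly $D$ itself. There is $C=C(K,O)$ such that for all $A,\tilde A\in\mathcal M_K$ there exists $\lambda\in[C^{-1},C]$ with*

$$\|R^O_A-\lambda R^O_{\tilde A}\|_{L^2(O)\to L^2(O)}\le C\|u(A)-u(\tilde A)\|_{L^2(O)}^\theta.$$

*In particular, if $u(A)=u(\tilde A)$ on $O$, then $\tilde A=\lambda A$ almost everywhere on $O$.*

The proofs follow the next two remarks.

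**Remark 3.3** The experiment $g_3$ cannot be omitted, since $x_1$, $x_2$ and $x_1x_2$ are solutions for every $A=\operatorname{diag}(a_1(x_2),a_2(x_1))$. Nor is linear independence of the boundary values sufficient. All the data $\cos k\vartheta$ give the same solutions for $A=I$ as for a scalar coefficient with different constant values on the upper and lower half discs.

**Remark 3.4** The exponent must degenerate with the contrast. Let $K>1$, and let $A$ have eigenvalue $K^{-1}$ in the radial direction and $K$ in the angular direction. Let $\tilde A=I$ on $D_\rho$ and $\tilde A=A$ elsewhere, with $\rho<1/2$. The $u_j(A)$ are $|x|^{nK}\cos n\vartheta$ and $|x|^{nK}\sin n\vartheta$ for $n=1,2$. The energy estimate gives $\|u(A)-u(\tilde A)\|\le C\rho^K$.

For the indicator function $h$ of $D_\rho$ one computes

$$((R_A-R_{\tilde A})h,h)=(K-1)\rho^2\|h\|^2/8.$$

On the other hand, the two operators agree on radial sources supported in $|x|>1/2$. Hence $\|R_A-\lambda R_{\tilde A}\|\ge\rho^2/C$ for every $\lambda$, and necessarily $\theta\le2/K$.

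**Proof of Theorem 3.1** We approximate a regularized Green function of $A$ locally by the frame $u$, replace $u$ by $\tilde u$, and glue the pieces together.

**(i) Preliminaries.** Let $\varepsilon>0$ be an upper bound for $\|u-\tilde u\|$. If $u=\tilde u$, we let $\varepsilon\to0$ at the end. Since the solution operators are uniformly bounded, we may assume that $\varepsilon$ is small. With $\delta$ and $N$ from section 2, put

$$r=\varepsilon^{1/(2N+8)},\qquad\rho=r^{\delta/(2N+4)},\qquad \tau=\rho^{-N-2}r^\delta+r^{-N-4}\varepsilon=r^{\delta/2}+\varepsilon^{1/2}.$$

Then $4r\le\rho$ and $\tau\le1$. Fix $y$ with $|y|\le1-10\rho$ and define

$$k=\frac{\mathbf 1_{D(y,\rho)}}{\pi\rho^2},\qquad v=R_Ak,\qquad S=D(y,5\rho)\cup\{1-4\rho<|x|<1\}.$$

The embedding $H_0^1\subset L^{16/\alpha}$ and Hölder's inequality give

$$\rho^{-1}\|v\|_{L^2(D(y,5\rho))}\le C\rho^{-\alpha/8}\|\nabla v\|.$$

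We combine this with $\|\nabla v\|^2\le K(k,v)$, Poincaré's inequality in the boundary strip, and (1.4). The result is

$$\|v\|_\infty\le C/\rho,\qquad\|\nabla v\|\le C\rho^{-\alpha/8},\qquad\|v\|_{L^2(S)}\le C\rho^{1-\alpha/4}. \tag{3.1}$$

**(ii) Local approximation.** Let $x_i$ be the points of $r\mathbf Z^2$ with $|x_i|<1-\rho$ and $|x_i-y|>2\rho$, and let $B_i=D(x_i,r)$. In $D(x_i,\rho)$ the function $v$ is $A$-harmonic. The associated mapping $G=v+\mathrm iv^*$ satisfies $[G]_{x_i,\rho/2}\le C/\rho$ by (Q3).

Let $t^i$ minimize $[G-t\cdot F]_{x_i,2r}$ over $t\in\mathbf R^4$. Theorem 2.3, rescaled to $D(x_i,\rho)$, and Theorem 2.6(i) give

$$[G-t^i\cdot F]_{x_i,2r}\le\frac C\rho\Big(\frac r\rho\Big)^\delta\frac{\mu(x_i,2r)}{\mu(x_i,\rho/2)}\le C\rho^{-N-2}r^\delta\mu(x_i,2r).$$

Also $|t^i|\,\mu(x_i,2r)\le2[G]_{x_i,2r}$, so that $|t^i|\le Cr^{-N-1}$. Define

$$w_i=v(x_i)+t^i\cdot(\tilde u-u(x_i)),\qquad \varepsilon_i=r^{-1}\|w_i-v\|_{L^2(2B_i)}.$$

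The $w_i$ are $\tilde A$-harmonic, and

$$\varepsilon_i\le C\rho^{-N-2}r^\delta\mu(x_i,2r)+Cr^{-N-2}\varepsilon.$$

There are at most $Cr^{-2}$ indices, and the discs $4B_i\subset D$ have bounded overlap. Theorem 2.6(ii) therefore yields

$$\sum_i\varepsilon_i\le C\tau. \tag{3.2}$$

**(iii) Gluing.** Let $\omega=\{x:|x|<1-2\rho,\ |x-y|>3\rho\}$. Choose $0\le\psi_i\in C_c^\infty(B_i)$ with $|\nabla\psi_i|\le C/r$ and $\sum\psi_i=1$ on $\omega$. Put $w=\sum\psi_iw_i$. On $\omega$ we have

$$\nabla w=\sum\psi_i\nabla w_i+\sum(w_i-v)\nabla\psi_i.$$

The inequalities of Caccioppoli and Poincaré give $\|\nabla w_i\|_{L^2(B_i)}\le C(\varepsilon_i+\|\nabla v\|_{L^2(2B_i)})$. Hence, by (3.1), (3.2) and bounded overlap,

$$\|w-v\|_{L^2(\omega)}\le Cr\tau,\qquad\|\nabla w\|_{L^2(\omega)}\le C\rho^{-\alpha/8}. \tag{3.3}$$

Let $\varphi\in H^1\cap L^\infty$ have compact support in $\omega$. Test the equation for $w_i$ with $\psi_i\varphi$, and use $\sum_i\nabla\psi_i=0$ and $\sum_j\psi_j=1$. This gives

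$$\int\tilde A\nabla w\cdot\nabla\varphi=\sum_{i,j}\int\psi_j\Big[(w_i-w_j)\tilde A\nabla\psi_i\cdot\nabla\varphi-\varphi\,\tilde A\nabla(w_i-w_j)\cdot\nabla\psi_i\Big].$$

The $r$-neighbourhood of $B_i\cap B_j$ lies in $2B_i\cap2B_j$. By Caccioppoli's inequality,

$$r^{-1}\|w_i-w_j\|_{L^2(B_i\cap B_j)}+\|\nabla(w_i-w_j)\|_{L^2(B_i\cap B_j)}\le C(\varepsilon_i+\varepsilon_j).$$

Each $B_i$ meets a bounded number of the $B_j$, and $\|\nabla\psi_i\|\le C$. From (3.2) we conclude that

$$\Big|\int\tilde A\nabla w\cdot\nabla\varphi\Big|\le C\tau\big(\|\nabla\varphi\|+\|\varphi\|_\infty\big). \tag{3.4}$$

**(iv) Comparison at the point $y$.** Choose cutoff functions $\eta_1,\eta_2$ with values in $[0,1]$ and gradients bounded by $C/\rho$. Let $\eta_1=1$ on $D_{1-4\rho}$ and $\eta_1=0$ outside $D_{1-3\rho}$. Let $\eta_2=1$ on $D(y,4\rho)$ and $\eta_2=0$ outside $D(y,5\rho)$. Then $\eta=\eta_1-\eta_2$ has compact support in $\omega$ and equals one on $D\setminus S$.

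Let $\|h\|=1$ and $\zeta=R_{\tilde A}h$. We have $(v,h)=(k,R_Ah)$, which is the mean of $R_Ah$ over $D(y,\rho)$. Thus (1.4), (3.1) and (3.3) give

$$|R_Ah(y)-(\eta w,h)|\le C(\rho^\alpha+\tau).$$

By the equation for $\zeta$,

$$(\eta w,h)=\int\tilde A\nabla w\cdot\nabla(\eta\zeta)+\int w\,\tilde A\nabla\eta\cdot\nabla\zeta-\int\zeta\,\tilde A\nabla w\cdot\nabla\eta. \tag{3.5}$$

The area of $S$ is at most $C\rho$. Hence (1.4) and Poincaré's inequality in the boundary strip imply

$$\|\nabla\zeta\|_{L^2(S)}+\|\zeta\nabla\eta_1\|+\|(\zeta-\zeta(y))\nabla\eta_2\|\le C\rho^{\alpha/2}.$$

Since $\|\nabla\eta_2\|\le C$, the function $\eta\zeta$ is bounded in $H^1\cap L^\infty$. The first term in (3.5) is therefore $O(\tau)$ by (3.4). The second is $O(\rho^{\alpha/4})$, because $\|w\nabla\eta\|\le C\rho^{-\alpha/4}$ by (3.1) and (3.3). By (3.3), the third term equals

$$\ell(y)\zeta(y)+O(\rho^{3\alpha/8}),\qquad \ell(y)=\int\tilde A\nabla w\cdot\nabla\eta_2.$$

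The number $\ell(y)$ does not depend on $h$. With $\sigma=\rho^{\alpha/4}+\tau$ we have shown that

$$|R_Ah(y)-\ell(y)R_{\tilde A}h(y)|\le C\sigma\|h\|\quad\text{for all } h\in L^2(D). \tag{3.6}$$

For $|y|>1-10\rho$ the same estimate holds with $\ell(y)=0$, by (1.4).

**(v) Replacing $\ell$ by a constant.** Put $a=R_A\mathbf 1_{D_{1/2}}$ and $b=R_{\tilde A}\mathbf 1_{D_{1/2}}$. These functions are nonnegative and bounded by $C$. By Dirichlet's principle their integrals over $D_{1/2}$ are at least $1/C$.

The weak Harnack inequality bounds the mean over $\frac34O$ of a nonnegative supersolution in a disc $O$ by $C$ times its infimum over $\frac12O$. Applying it along the chain (2.3) gives, for some $N'=N'(K)$,

$$a(y),\ b(y)\ge(1-|y|)^{N'}/C. \tag{3.7}$$

By (1.4), $R_A$ and $R_{\tilde A}$ have kernels $\Gamma,\tilde\Gamma\in L^2(D\times D)$, and these are symmetric. For $h\ge0$ and $x\in D_{1/2}$, the weak Harnack inequality gives

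$$C\,R_{\tilde A}h(x)\ge\int_{D_{1/2}}R_{\tilde A}h=(b,h).$$

Hence

$$\tilde\Gamma(x,y)\ge b(y)/C\quad\text{a.e. on } D_{1/2}\times D. \tag{3.8}$$

Use (3.6) for $h$ and for $\mathbf 1_{D_{1/2}}$, and eliminate $\ell(y)$. This gives

$$\|b\,R_Ah-a\,R_{\tilde A}h\|_\infty\le C\sigma\|h\|. \tag{3.9}$$

So the kernel $\Delta(y,x)=b(y)\Gamma(y,x)-a(y)\tilde\Gamma(y,x)$ has norm at most $C\sigma$ in $L^2(D\times D)$. By symmetry of $\Gamma$ and $\tilde\Gamma$,

$$b(y)\Delta(x,y)-b(x)\Delta(y,x)=\big(a(y)b(x)-a(x)b(y)\big)\tilde\Gamma(x,y).$$

In view of (3.7) and (3.8), there is $x_0\in D_{1/2}$ such that $\lambda=a(x_0)/b(x_0)\in[C^{-1},C]$ satisfies $\|(a-\lambda b)b\|\le C\sigma$. Now

$$b^2(R_Ah-\lambda R_{\tilde A}h)=b\,(bR_Ah-aR_{\tilde A}h)+(a-\lambda b)\,b\,R_{\tilde A}h.$$

By (3.9) and (1.4), the right side has $L^2$-norm at most $C\sigma\|h\|$. We use (3.7) on $D_{1-s}$ and the uniform bound (1.4) on $D\setminus D_{1-s}$ to obtain

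$$\|R_A-\lambda R_{\tilde A}\|\le C\big(\sigma s^{-2N'}+s^{1/2}\big),\qquad 0<s<1.$$

Take $s=\sigma^{1/(2N'+1)}$. Since $\sigma$ is bounded by a constant times a positive power of $\varepsilon$, the theorem follows. $\square$

**Proof of Corollary 3.2** Rescale $O$ to $D$. The restriction of the frame of Lemma 2.7 inherits (H1), (H2) and the first part of (H3). The second part of (H3) holds with a new constant by Theorem 2.6(i). So Theorem 3.1 applies. The last assertion follows from (1.3). $\square$

## 4. Stability for the Estimation of Both Coefficients

We return to $Q_{ad}$ and to the observation $U$. The boundary value $g_0$ accounts for the unknown potential, and the source $f$ fixes the factor $\lambda$. The proofs are collected after the statements.

**Theorem 4.1** *There are $\theta=\theta(K,\gamma)>0$ and $C=C(K,\gamma,f)$ such that the following hold.*

*(i) For all $q,\tilde q\in Q_{ad}$,*
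$$d(q,\tilde q)\le C\|U(q)-U(\tilde q)\|^\theta.$$

*(ii) For all $q,\tilde q\in Q_{ad}$, $h\in L^2(D)$ and $g\in C^{0,1}(\partial D)$,*
$$\|u(q;h,g)-u(\tilde q;h,g)\|_\infty\le C\,d(q,\tilde q)^\theta\,(\|h\|+\|g\|_{C^{0,1}}).$$

*(iii) The metric space $(Q_{ad},d)$ is compact.*

Parts (i) and (ii) contain (1.2). Any positive amount of Sobolev regularity turns (i) into an estimate for $A$ itself.

**Corollary 4.2** *Let $0<s<1/2$ and $L>0$. There are $C,\theta'>0$ such that*

$$\|A-\tilde A\|\le C\|U(q)-U(\tilde q)\|^{\theta'}$$

*for all $q,\tilde q\in Q_{ad}$ with $\|A\|_{H^s},\|\tilde A\|_{H^s}\le L$.*

This includes discontinuous anisotropic coefficients with a bound on their total variation.

**Remark 4.3** Some additional bound is necessary in Corollary 4.2. Let $K>1$ and let $a_k$ be the checkerboard of period $1/k$ with values $K$ and $1/K$. Then $a_kI$ $G$-converges to $I$ [JKO, Chapter 1], so $U(a_kI,0)\to U(I,0)$. But $a_k$ converges weakly to $(K+K^{-1})/2\ne1$.

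**Remark 4.4** Theorem 4.1, and with it Theorem 5.1, holds on every domain $\Phi(D)$ with $\Phi$ bi-Lipschitz, for the boundary values $g_j\circ\Phi^{-1}$. Examples are rectangles and smooth bounded simply connected domains. Indeed, with $J_\Phi=|\det D\Phi|$, the function $u\circ\Phi$ solves (1.1) with matrix $J_\Phi D\Phi^{-1}(A\circ\Phi)D\Phi^{-T}$, potential $J_\Phi\,c\circ\Phi$ and source $J_\Phi\,h\circ\Phi$. Only the constants and exponents in (i) and (ii) change, and the proof of (iii) is the same.

**Proof of Theorem 4.1** We shall use the interpolation inequality

$$\|\varphi\|_\infty\le C\|\varphi\|^{\alpha'}\|\varphi\|_{C^\alpha}^{1-\alpha'},\qquad\alpha'=\alpha/(1+\alpha). \tag{4.1}$$

**(i)** Write $U(q)=(u_0,\dots,u_5)$ and mark the quantities belonging to $\tilde q$ by a tilde. Let $\varepsilon=\|U(q)-U(\tilde q)\|$. We may assume $\varepsilon\le1$.

For $w=R_Ac$ one has, in the weak sense,

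$$-\operatorname{div}(A\nabla e^{-w})+ce^{-w}=-e^{-w}A\nabla w\cdot\nabla w\le0.$$

The maximum principle and (1.4) give $e^{-C\gamma}\le e^{-w}\le u_0\le1$. Thus $A_0=u_0^2A$ belongs to $\mathcal M_{K'}$ for some $K'=K'(K,\gamma)$.

If $u$ is a bounded solution of (1.1), then

$$-\operatorname{div}\big(A_0\nabla(u/u_0)\big)=-\operatorname{div}(u_0A\nabla u-uA\nabla u_0)=u_0h.$$

Consequently

$$u_j(A_0)=u_j/u_0\quad(1\le j\le4),\qquad R(q)h=u_0R_{A_0}(u_0h).$$

The first identity gives $\|u(A_0)-u(\tilde A_0)\|\le C\varepsilon$. By Corollary 3.2 there is $\lambda\in[C^{-1},C]$ with $\|R_{A_0}-\lambda R_{\tilde A_0}\|\le C\varepsilon^\theta$. Moreover $\|u_0-\tilde u_0\|_\infty\le C\varepsilon^{\alpha'}$ by (4.1). After decreasing $\theta$, the second identity yields

$$\|R(q)-\lambda R(\tilde q)\|\le C\varepsilon^\theta.$$

Since $\|R(q)f-R(\tilde q)f\|\le\varepsilon$, it follows that $|1-\lambda|\,\|R(\tilde q)f\|\le C\varepsilon^\theta$. The forms $\mathcal E_{\tilde q}$ are uniformly bounded on $H_0^1$, so

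$$\|R(\tilde q)f\|\,\|f\|\ge(R(\tilde q)f,f)\ge\|f\|_{H^{-1}}^2/C.$$

Hence $|1-\lambda|\le C\varepsilon^\theta$, and (i) follows.

**(ii)** Write $d=d(q,\tilde q)$. We may assume that $d$ is small and positive. For $g=0$ the assertion follows from (1.4) and (4.1). By linearity it remains to treat $h=0$ and a function $g$ extended to $\bar D$ with $\|g\|_{C^{0,1}(\bar D)}\le1$. Let $u$ and $\tilde u$ be the two solutions. We imitate the boundary condition by a source near $\partial D$.

For $0<s<1/2$ put $\Sigma=D\setminus D_{1-s}$ and $W=s^{-4}\mathbf 1_\Sigma$. By (1.4),

$$|u-g|+|\tilde u-g|\le C_1s^\alpha\quad\text{on }\Sigma. \tag{4.2}$$

Let $w\in H_0^1$ solve $-\operatorname{div}(A\nabla w)+(c+W)w=Wg$. Then $|w|\le1$, and $w=R(q)k$ with $k=W(g-w)$. For $\tilde w=R(\tilde q)k$, the case already treated gives

$$\|w-\tilde w\|_\infty\le Cs^{-4}d^{\alpha'}. \tag{4.3}$$

The difference $w-u$ satisfies the equation for $w$ with right side $W(g-u)$. By (4.2), each of the functions $\psi=(\pm(w-u)-C_1s^\alpha)^+$ therefore satisfies

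$$-\operatorname{div}(A\nabla\psi)+W\psi\le0\ \text{ in } D,\qquad0\le\psi\le2.$$

Let $|x|=1-s/2$. Testing with $\psi$ times the square of a cutoff function on $D(x,s/2)$ gives $s^{-4}\int_{D(x,s/4)}\psi^2\le C$. Local boundedness of subsolutions then gives $\psi(x)\le Cs$. By the maximum principle,

$$|w-u|\le Cs^\alpha\quad\text{on } D_{1-s/2}. \tag{4.4}$$

From (4.2)–(4.4) we obtain $|\tilde w-\tilde u|\le C(s^\alpha+s^{-4}d^{\alpha'})$ on $\partial D_{1-s}$. The same bound holds in $D_{1-s}$, where $\tilde w-\tilde u$ solves the homogeneous equation for $\tilde q$. Using (4.2)–(4.4) once more, we find

$$\|u-\tilde u\|_\infty\le C(s^\alpha+s^{-4}d^{\alpha'}).$$

The choice $s=d^{\alpha'/5}$ proves (ii).

**(iii)** Let $q_k=(A_k,c_k)\in Q_{ad}$. By Spagnolo's compactness theorem [S] there are a subsequence and $A\in\mathcal M_K$ such that $R_{A_k}h\rightharpoonup R_Ah$ in $H_0^1$ for all $h\in H^{-1}$. We may also assume $c_k\rightharpoonup c$ in $L^2$. Then $q=(A,c)\in Q_{ad}$.

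Let $h_k\rightharpoonup h$ in $L^2$. By (1.4) the functions $v_k=R(q_k)h_k$ are precompact in $C(\bar D)$. If a subsequence converges to $v$, then $h_k-c_kv_k\to h-cv$ weakly in $L^2$, and hence strongly in $H^{-1}$. So $v=R_A(h-cv)$, that is, $v=R(q)h$. Thus $R(q_k)h_k\to R(q)h$ in $L^2$ whenever $h_k\rightharpoonup h$. Since $R(q)$ is compact, this implies $d(q_k,q)\to0$. $\square$

**Proof of Corollary 4.2** Again we may assume that $d=d(q,\tilde q)$ is small and positive. Extend $A$ by zero, which is a bounded operation on $H^s$ for $s<1/2$. Its mollification $A_\sigma$ at scale $\sigma$ satisfies $\|A-A_\sigma\|\le C\sigma^s$ and $|\nabla A_\sigma|\le C/\sigma$.

Let $\varphi\in C_c^\infty(D)$ with $\|\varphi\|_{C^2}\le1$, and put

$$h=-\operatorname{div}(A_\sigma\nabla\varphi)+c\varphi,\qquad e=\varphi-R(q)h.$$

Then $\|h\|\le C/\sigma$. Also $\mathcal E_q(e,e)=\int(A-A_\sigma)\nabla\varphi\cdot\nabla e$, which gives $\mathcal E_q(e,e)\le C\sigma^{2s}$. By Dirichlet's principle,

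$$\begin{aligned}\mathcal E_{\tilde q}(\varphi,\varphi)&\ge2(h,\varphi)-(R(\tilde q)h,h)\\&\ge2(h,\varphi)-(R(q)h,h)-d\|h\|^2=\mathcal E_q(\varphi,\varphi)-\mathcal E_q(e,e)-d\|h\|^2.\end{aligned}$$

Choose $\sigma=d^{1/(2+2s)}$, exchange $q$ and $\tilde q$, and polarize. With $d_1=d^{s/(1+s)}$ this gives

$$|(\mathcal E_q-\mathcal E_{\tilde q})(\varphi,\psi)|\le Cd_1\|\varphi\|_{C^2}\|\psi\|_{C^2}\quad\text{for }\varphi,\psi\in C_c^\infty(D).$$

Let $|\xi|=1$ and $b=(A-\tilde A)\xi\cdot\xi$. By (1.3) and polarization, $\int b\varphi\psi$ obeys the same bound. For $0<t<1/2$ let $\psi$ be a cutoff function equal to one on $D_{1-t}$, and let $\varphi=\psi b_t$, where $b_t$ is the mollification of $b$. Both can be taken with $C^2$-norm at most $Ct^{-2}$. We obtain

$$\|b\|^2\le C(d_1t^{-4}+t^s).$$

Take $t=d_1^{1/5}$ and apply Theorem 4.1(i). $\square$

## 5. Stability for Least Squares Problems with Modelling Errors

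Let $V=U(Q_{ad})$ be the attainable set. Along with $(P)_z$ we consider

$$(P)_z^\beta\qquad\text{minimize }\|U(q)-z\|^2+\beta\mathcal N(q)\quad\text{over } q\in Q_{ad},$$

where $\beta>0$ and $\mathcal N:Q_{ad}\to[0,\infty]$ is any functional that is finite somewhere. The constants below depend only on $K$, $\gamma$ and $f$.

**Theorem 5.1** *(i) Problem $(P)_z$ has a global solution for every $z\in L^2(D)^6$. Any global solutions $q_z$ of $(P)_z$ and $q_{z^0}$ of $(P)_{z^0}$ satisfy*

$$d(q_z,q_{z^0})\le C\big(\|z-z^0\|+\operatorname{dist}(z^0,V)\big)^\theta.$$

*In particular, if $z^0\in V$, then $q_{z^0}$ is unique and the global solutions are Hölder stable at $z^0$ under arbitrary $L^2$-perturbations.*

*(ii) Let $z^0=U(q^0)$ with $q^0\in Q_{ad}$, and put*

$$\varrho(\beta)=\inf_{q\in Q_{ad}}\Big(\|U(q)-z^0\|+\sqrt{\beta\mathcal N(q)}\Big).$$

*Then every global solution $q_z^\beta$ of $(P)^\beta_z$ satisfies*

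$$d(q_z^\beta,q^0)\le C\big(\|z-z^0\|+\varrho(\beta)\big)^\theta.$$

*If $q^0$ lies in the $d$-closure of $\{\mathcal N<\infty\}$, then $\varrho(\beta)\to0$ as $\beta\to0$.*

**Remark 5.2** Let $\mathcal N$ be the squared $H^2$-seminorm used in [CK] for scalar diffusion coefficients, and let it be infinite otherwise. By mollification, the closure condition holds whenever the true diffusion coefficient is scalar and measurable. The regularized solutions then converge in $d$ as $\beta$ and the observation error tend to zero, with no relation required between the two. The $L^\infty$-estimate of [CK, Corollary 4.7] requires a lower bound on $\beta$ in terms of the observation error. For the present six experiments no such bound is needed to predict states.

**Proof of Theorem 5.1** By Theorem 4.1(ii) and (iii), $U$ is continuous on the compact space $(Q_{ad},d)$. This gives existence. Moreover

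$$\|U(q_z)-U(q_{z^0})\|\le\operatorname{dist}(z,V)+\|z-z^0\|+\operatorname{dist}(z^0,V)\le2\|z-z^0\|+2\operatorname{dist}(z^0,V).$$

Part (i) now follows from Theorem 4.1(i).

For (ii), optimality gives $\|U(q_z^\beta)-z\|\le\|U(q)-z\|+\sqrt{\beta\mathcal N(q)}$ for every $q\in Q_{ad}$. Hence

$$\|U(q_z^\beta)-U(q^0)\|\le2\|z-z^0\|+\varrho(\beta),$$

and Theorem 4.1(i) applies again. The last assertion follows from the continuity of $U$. $\square$
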